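\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title[Minimal control time for the Rao--Nakra beam]{Controlling the Rao--Nakra Sandwich Beam with Distinct Wave Speeds: Minimal Time, Supports, and Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the undamped three-layer Rao--Nakra beam with constant coefficients and no rotary inertia, driven by three $L^2$ forces acting on tip masses at one end. The longitudinal speeds are assumed distinct, with crossing times $\tau_1>\tau_2$. For every linear elastic support at the other end, we find the infimum of the times in which all smooth states can be brought to rest. We leave aside finitely many modes that no force affects; there are none for a clamped or sliding end. The answer is the round-trip time $2\tau_1$ for exactly two supports, and the strictly smaller time $\max\{\tau_1,2\tau_2\}$ for all the others. For the sixteen classical supports we also find the minimal time at each Sobolev level. A clamped beam, for example, reaches the shorter time exactly when the data are at least $7/2$ orders above the energy space. The gain comes from the conversion of longitudinal waves into bending waves at the support.
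\end{abstract}

\maketitle

\section{Introduction}

\subsection{Model formulation and control problems}
A Rao--Nakra beam \cite{RN} is made of two elastic faces glued to a soft core. It carries two longitudinal waves of finite speed, and bending waves of unbounded speed. They interact only through the shear of the core, which is a lower-order term. We ask whether this interaction can shorten the time needed to control the beam.

Bautista, Capistrano--Filho, Chentouf, Sierra Fonseca and L\'imaco \cite{B} study the equations
\[
\begin{cases}
\rho_1h_1u_{tt}-E_1h_1u_{xx}-k(-u+v+\alpha w_x)=0,\\
\rho_3h_3v_{tt}-E_3h_3v_{xx}+k(-u+v+\alpha w_x)=0,\\
\rho h\,w_{tt}+EIw_{xxxx}-\alpha k(-u+v+\alpha w_x)_x=0
\end{cases}
\]
on $(0,L)$, with positive constants and with controls in dynamic boundary conditions at $x=L$. To shorten the notation, set
\begin{gather*}
Y=(u_1,u_2,u_3)=(-u,v,\alpha w),\qquad (e_1,e_2,e_3)=(E_1h_1,E_3h_3,EI/\alpha^2),\\
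(n_1,n_2,n_3)=\Big(\frac{\rho_1}{E_1},\frac{\rho_3}{E_3},\frac{\rho h}{EI}\Big),\qquad k_j=\frac{k}{e_j},\\
\gamma=u_1+u_2+u_3',\qquad q=u_3'''-k_3\gamma .
\end{gather*}
Primes and dots denote derivatives in $x$ and $t$. With tip mass parameters $\mu_j>0$ and forces $f_j\in L^2(0,T)$, the control system is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
n_j\ddot u_j-u_j''+k_j\gamma=0,& 0<x<L,\quad j=1,2,\\
n_3\ddot u_3+q'=0,& 0<x<L,\\
\mu_j\ddot u_j+u_j'=f_j,& x=L,\quad j=1,2,\\
\mu_3\ddot u_3-q=f_3,\quad u_3''=0,& x=L.
\end{array}\right.
\end{equation}
Remark \ref{rem} compares these tip conditions with those printed in \cite{B}. The longitudinal waves cross the beam in the times $\tau_j=L\sqrt{n_j}$, $j=1,2$. \emph{Throughout the paper these times are different.} Exchanging the faces if necessary, we assume
\begin{equation}\label{speeds}
\tau_1>\tau_2,
\end{equation}
and we put $\tau_3=0$.

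The generalized displacements and forces are
\[
\mathbf d=(u_1,u_2,u_3,u_3'),\qquad \mathbf n=(e_1u_1',e_2u_2',-e_3q,e_3u_3'').
\]
A \emph{support} is a boundary condition
\begin{equation}\label{supp}
\mathbf d\in K,\qquad \mathbf n-\Sigma\mathbf d\perp K\qquad\text{at }x=0,
\end{equation}
where $K$ is a subspace of $\mathbb R^4$ and $\Sigma$ is a real symmetric positive semidefinite matrix. This covers every linear combination of rigid constraints and springs. The sixteen \emph{classical} supports set to zero one member of each of the pairs $\{u_1,u_1'\}$, $\{u_2,u_2'\}$, $\{u_3,q\}$, $\{u_3',u_3''\}$. Three of them are
\[
\begin{array}{ll}
\text{clamped:}&u_1=u_2=u_3=u_3'=0,\\
\text{sliding:}&u_1=u_2=q=u_3'=0,\\
\text{hinged:}&u_1'=u_2'=u_3=u_3''=0.
\end{array}
\]
We call the last two the \emph{mirror} supports, since they describe motions with a reflection symmetry about $x=0$.

The beam in \cite{B} is clamped in the stabilization problem and sliding in the control problem, and the data to be controlled are one order smoother than the energy space. Both choices look immaterial for the control time, because a slow wave that leaves the tip returns only after $2\tau_1$. This suggests two questions.

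\medskip
\noindent\textbf{Problem $P_1$:} Is the time $2\tau_1$ needed to stop every smooth motion, and does the answer depend on the support?

\medskip
\noindent\textbf{Problem $P_2$:} How does the minimal time depend on the regularity of the data?

\subsection{Background and state of the art}
Exact boundary controllability of Rao--Nakra beams was proved by Hansen and Rajaram \cite{HR} with the moment method, and by Rajaram \cite{Ra} with multipliers. \"Ozer and Hansen \cite{OH} treated multilayer beams with rotary inertia and clamped or hinged ends, in any time above the longest round trip. Recently Ammari and Sini \cite{AS} studied the longitudinal motion of two members joined by shear connectors. They proved that two end forces give exact controllability in the energy space if and only if $T\ge2\tau_1$, whatever the connectors. For the beam with tip masses, \cite[Theorem 1.2]{B} states null controllability in every positive time. That statement needs a restriction on $T$, as Remark \ref{rem} explains.

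For first-order hyperbolic systems, a boundary matrix that turns slow waves into fast ones is known to shorten the control time. This idea is due to Weck \cite{We}, Coron and Nguyen \cite{CN}, and Hu and Olive \cite{HO}; see the survey \cite{HOs}. It is the closest precedent for our mechanism. There the conversion occurs at principal order, and for distinct speeds the minimal time of exact controllability in $L^2$ does not depend on lower-order terms \cite{HO}. Our system is not hyperbolic, and its classical supports convert nothing at principal order.

The loss of derivatives caused by acting through a weak coupling is familiar from the work of Alabau-Boussouira \cite{Al} and of Dehman, Le Rousseau and L\'eautaud \cite{DLL}, where it pays for having fewer controls. Here it pays for a shorter time. The loss of one derivative at a point mass goes back to Hansen and Zuazua \cite{HZ}.

\subsection{Main results and paper's outline}
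Let $H=L^2(0,L)^3\times\mathbb C^3$, with
\[
\|(Y,z)\|_H^2=\sum_{j=1}^3e_j\big(n_j\|u_j\|^2+\mu_j|z_j|^2\big).
\]
Let $V$ be the space of $Y\in H^1\times H^1\times H^2$ with $\mathbf d(0)$ in the complexification of $K$, embedded in $H$ by $z=Y(L)$. The closed form
\begin{equation}\label{form}
e_1\|u_1'\|^2+e_2\|u_2'\|^2+e_3\|u_3''\|^2+k\|\gamma\|^2+\Sigma\mathbf d(0)\cdot\overline{\mathbf d(0)}
\end{equation}
on $V$ defines a self-adjoint operator $A\ge0$ in $H$. Put
\[
X^s=D\big((I+A)^{(s+1)/2}\big)\times D\big((I+A)^{s/2}\big),\qquad X^\infty=\bigcap_sX^s .
\]
Thus $X^0$ is the energy space and $X^1$ is the domain of the generator.

Let $\mathcal N$ be spanned by the states $(\Phi,0)$ and $(0,\Phi)$, where $\Phi$ is an eigenfunction of $A$ with $\Phi(L)=0$. The forces have no effect on these modes. Write $X^s_\perp$ for the states of $X^s$ orthogonal to $\mathcal N$. A set of states is \emph{null controllable in time $T$} if each of them can be driven to zero at time $T$ by some $f\in L^2(0,T)^3$. For $0\le s\le\infty$, define
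\[
T(s)=\inf\{T>0:\ X^s_\perp\text{ is null controllable in time }T\}\in[0,\infty].
\]
Since the free evolution is a group, any two states of $X^s_\perp$ can be joined in any time larger than $T(s)$. Our first result answers Problem $P_1$.

\begin{theorem}\label{th1}
Assume \eqref{speeds} and let \eqref{supp} be any support. Then $\mathcal N$ is finite-dimensional. It is $\{0\}$ if the support imposes $u_1=u_2=u_3'=0$, in particular for the clamped and sliding supports. For $s=\infty$, and for all sufficiently large finite $s$,
\[
T(s)=\begin{cases}
2\tau_1&\text{for the two mirror supports},\\
\max\{\tau_1,2\tau_2\}&\text{for every other support}.
\end{cases}
\]
\end{theorem}

No genericity or smallness is assumed. For example, if $\tau_1\ge2\tau_2$, attaching an arbitrarily weak transverse spring to the sliding end halves $T(\infty)$. Our second result answers Problem $P_2$ for the classical supports.

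\begin{theorem}\label{th2}
Assume \eqref{speeds} and let the support be classical. Then $T(s)=\infty$ for $0\le s<1$. For a mirror support, $T(s)=2\tau_1$ for all $s\ge1$. For the other fourteen, let $\sigma$ be given by the table
\[
\begin{array}{c|cccc}
&u_3=u_3'=0&u_3=u_3''=0&q=u_3'=0&q=u_3''=0\\ \hline
u_1=u_2=0&7/2&5/2&\text{mirror}&5/2\\
u_1=u_2'=0&7/2&5/2&5&5/2\\
u_1'=u_2=0&3&9/2&3&4\\
u_1'=u_2'=0&3&\text{mirror}&3&4
\end{array}
\]
Put $\sigma_0=\min\{3,\sigma\}$ in the two middle rows and $\sigma_0=\sigma$ in the other two. Then
\[
T(s)=\begin{cases}
2\tau_1,&1\le s<\sigma_0,\\
\tau_1+\tau_2,&\sigma_0\le s<\sigma,\\
\max\{\tau_1,2\tau_2\},&s\ge\sigma .
\end{cases}
\]
\end{theorem}

The two terms in the maximum have a simple origin. A slow wave that hits a non-mirror support emits a faint bending wave, which reaches the tip at once. The slow wave is therefore seen twice in each round trip, and this gives $\tau_1$. However, a slow wave and a fast wave can hit the support together so that their bending emissions cancel. Such a pair stays hidden for the time $2\tau_2$.

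Section \ref{s2} reduces controllability to high-frequency observability. Section \ref{s3} computes the reflection of waves and shows, by a Galois group argument, that only the mirror supports fail to convert slow waves into bending waves. Sections \ref{s4} and \ref{s5} prove the upper and lower bounds for $T(s)$. The paper closes with some open questions.

\section{Well-posedness and duality for the control system}\label{s2}

Integration by parts shows that $D(A)$ consists of the $Y\in H^2\times H^2\times H^4$ that satisfy \eqref{supp} and $u_3''(L)=0$. System \eqref{sys}, \eqref{supp} reads
\[
\ddot Y+AY=\big(0,(f_j/\mu_j)_{j}\big).
\]
The control operator is bounded, so each datum in $X^0$ has a unique solution in $C([0,T];X^0)$.

Let $(\Phi_m)$ be an orthonormal basis of real eigenfunctions, with $A\Phi_m=\omega_m^2\Phi_m$ and $\omega_m\ge0$. The embedding $V\subset H$ is Hilbert--Schmidt. Together with the equations, this gives
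\begin{equation}\label{weyl}
\sum_m(1+\omega_m)^{-2}<\infty,\quad |\Phi_m(L)|\le C,\quad \|\Phi_m\|_{H^2\times H^2\times H^4}\le C(1+\omega_m^2).
\end{equation}

For a free solution $Z$, that is, one with $f=0$, we write
\[
W=(Z,\dot Z)|_{t=0},\qquad z(t)=Z(L,t),\qquad |W|_s=\|W\|_{X^{-s-1}} .
\]
We call $W$ a \emph{finite sum} if it involves finitely many $\Phi_m$. The pairing
\[
[(Y_0,Y_1),(Z_0,Z_1)]=(Y_1,Z_0)_H-(Y_0,Z_1)_H
\]
makes $|\cdot|_s$ the dual norm of $X^s$. A force $f$ drives $U_0$ to zero at time $T$ if and only if
\begin{equation}\label{dual}
[U_0,W]=-\int_0^T\sum_{j=1}^3e_jf_j\bar z_j\,dt
\end{equation}
for all finite sums $W$, or equivalently for all $W\in X^0$. The next two lemmas are forms of the usual duality \cite{DR}. The first uses Haraux's device \cite{Ha} for adding finitely many frequencies.

\begin{lemma}\label{suff}
Let $0\le s<\infty$. Suppose that, for some $\omega_*>0$, the inequality $|W|_s\le C\|z\|_{L^2(0,T)}$ holds for all finite sums with frequencies $\omega_m>\omega_*$. Then $\dim\mathcal N<\infty$ and $T(s)\le T$.
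\end{lemma}

\begin{proof}
No eigenfunction with $\omega_m>\omega_*$ vanishes at $L$, so $\dim\mathcal N<\infty$.

Fix $\varepsilon>0$. For smooth $\phi$ supported in $[-\varepsilon,\varepsilon]$, put $\tilde\phi(\omega)=\int\phi(t)e^{i\omega t}dt$. Choose $\phi$ so that $1-\tilde\phi$ vanishes to second order at $\pm\omega_m$ when $\omega_m\le\omega_*$, and does not vanish at the other $\pm\omega_m$. This is possible by the linear independence of exponential monomials and Baire's theorem. The nonzero values $1-\tilde\phi(\pm\omega_m)$ tend to $1$, so they are bounded away from zero.

Split a finite sum $W\perp\mathcal N$ at $\omega_*$ as $W^{\rm lo}+W^{\rm hi}$. The free solution $Z-\int\phi(t)Z(\cdot+t)\,dt$ has no low frequencies, and the hypothesis gives
\[
|W^{\rm hi}|_s\le C\|z\|_{L^2(-\varepsilon,T+\varepsilon)}.
\]
On the finite-dimensional space of low-frequency states orthogonal to $\mathcal N$, the map $W\mapsto z|_{(0,T)}$ is injective. Hence there are finitely many $\psi_l\in C_c^\infty(0,T)$ with $|W^{\rm lo}|_s\le\sum_l|\int\psi_lz^{\rm lo}dt|$. By \eqref{weyl}, $|\int\psi_lz^{\rm hi}dt|\le C|W^{\rm hi}|_s$.

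After a time shift we obtain $|W|_s\le C\|z\|_{L^2(0,T+2\varepsilon)}$. For $U_0\in X^s_\perp$, the Riesz theorem now gives $f$ satisfying \eqref{dual} in time $T+2\varepsilon$ for all finite sums $W\perp\mathcal N$. For $W\in\mathcal N$ both sides vanish.
\end{proof}

\begin{lemma}\label{nec}
Let $0\le s<\infty$. If a closed subspace of finite codimension in $X^s$ is null controllable in time $T$, then
\begin{equation}\label{weak}
|W|_s\le C\|z\|_{L^2(0,T)}+C|\Pi W|_s,\qquad W\in X^0,
\end{equation}
where $\Pi$ is the projection onto finitely many modes. If $\dim\mathcal N<\infty$ and $X^\infty_\perp$ is null controllable in time $T$, then \eqref{weak} holds for some finite $s$.
\end{lemma}

\begin{proof}
By \eqref{dual}, the functionals $[\,\cdot\,,W]$ with $\|z\|_{L^2(0,T)}\le1$ are pointwise bounded on the subspace. The Banach--Steinhaus theorem gives
\[
|[U_0,W]|\le C\|U_0\|_{X^s}\|z\|_{L^2(0,T)}
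\]
there. On the Fr\'echet space $X^\infty_\perp$ it gives the same bound for some $s$, and the bound extends to $X^s_\perp$ by density. If $F_1,\dots,F_p$ span a complement in $X^s$, then $|W|_s\le C\|z\|_{L^2(0,T)}+C\sum_l|[F_l,W]|$. Approximate the $F_l$ by finite sums and absorb the error.
\end{proof}

\begin{lemma}\label{uc}
If the support imposes $u_1=u_2=u_3'=0$, then $\mathcal N=\{0\}$.
\end{lemma}

\begin{proof}
For a real eigenfunction with eigenvalue $\omega^2$, the equations show that
\[
\mathcal E=\omega^2\sum_{j=1}^3e_jn_ju_j^2+e_1(u_1')^2+e_2(u_2')^2+e_3(u_3'')^2-2e_3qu_3'-k\gamma^2
\]
is independent of $x$. At $x=0$ we have $u_3'=\gamma=0$, so $\mathcal E\ge0$. If the eigenfunction vanishes at $L$, the tip conditions give $u_1'=u_2'=q=u_3''=0$ there, so $\mathcal E=-k\,u_3'(L)^2$. Hence $u_3'(L)=0$. All eight Cauchy data then vanish at $L$, and the eigenfunction is zero.
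\end{proof}

\section{Reflection of waves at the endpoints}\label{s3}

\subsection{Time-harmonic solutions}
Let $\omega$ be large and $\Lambda=\omega^2$. A \emph{symbol} is a convergent Laurent series in $\omega^{-1/2}$ with finitely many positive powers of $\omega$. Symbols form a field $\mathbb K$. A nonzero symbol $p$ has an order, defined by $|p|\asymp\omega^{\ord p}$, and we put $\ord0=-\infty$. Let $\iota$ be the automorphism of $\mathbb K$ that replaces $\omega^{1/2}$ by $i\omega^{1/2}$. It fixes $\mathbb C(\Lambda)$.

For solutions $e^{i\omega t}Y(x)$, the interior equations become $\mathbf c'=\mathbf M(\Lambda)\mathbf c$, where
\[
\mathbf c=(u_1,u_1';\,u_2,u_2';\,u_3,u_3',u_3'',q).
\]
If $\gamma$ is a multiple of $e^{i\xi x}$ and $\eta=\xi^2$, they are solved by
\begin{equation}\label{mode}
u_l=-\frac{k_l\gamma}{\eta-n_l\Lambda}\ \ (l=1,2),\qquad u_3=\frac{i\xi k_3\gamma}{\eta^2-n_3\Lambda},\qquad q=\frac{n_3\Lambda}{i\xi}u_3,
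\end{equation}
provided that
\[
1+\frac{k_1}{\eta-n_1\Lambda}+\frac{k_2}{\eta-n_2\Lambda}+\frac{k_3\eta}{\eta^2-n_3\Lambda}=0 .
\]
Clearing denominators gives $P(\eta,\Lambda)=0$, where $\beta=k_1n_2+k_2n_1$ and
\begin{equation}\label{P}
\begin{split}
P={}&(\eta-n_1\Lambda)(\eta-n_2\Lambda)(\eta^2+k_3\eta-n_3\Lambda)\\
&+(\eta^2-n_3\Lambda)\big((k_1+k_2)\eta-\beta\Lambda\big).
\end{split}
\end{equation}
The implicit function theorem, applied to $\eta/\Lambda$ and to $\eta/\omega$, gives four real roots in $\mathbb K$. With $\nu=n_3^{1/4}$,
\begin{equation}\label{roots}
\eta_j=n_j\Lambda-k_j+O(\Lambda^{-1})\ \ (j=1,2),\qquad \eta_{3},\eta_4=\pm\nu^2\omega+O(1).
\end{equation}
Put $\xi_j=\sqrt{\eta_j}$ for $j\le3$, and $\xi_4=i\kappa$ with $\kappa=\sqrt{-\eta_4}$. These are symbols. The automorphism $\iota$ fixes $\eta_1$ and $\eta_2$, and permutes $\xi_3,\xi_4,-\xi_3,-\xi_4$ cyclically.

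Let $\Psi_j^\pm$ be the solution \eqref{mode} with $\xi=\pm\xi_j$, normalized by $u_j(0)=\omega$ for $j=1,2$ and by $u_3(0)=\omega^{1/2}$ for $j=3,4$. These eight solutions form a basis. For $j\le3$, the wave $\Psi_j^+$ travels toward the support and $\Psi_j^-$ is its complex conjugate. The waves $\Psi_4^\pm$ are real and proportional to $e^{\mp\kappa x}$.

We measure Cauchy data through the scaled vector
\[
\hat{\mathbf c}=\Big(\frac{u_1}{\omega},\frac{u_1'}{\omega^2};\ \frac{u_2}{\omega},\frac{u_2'}{\omega^2};\ \frac{u_3}{\omega^{1/2}},\frac{u_3'}{\omega},\frac{u_3''}{\omega^{3/2}},\frac{q}{\omega^2}\Big).
\]
Formulas \eqref{mode} and \eqref{roots} give three facts at $x=0$.
\begin{enumerate}
\item[(W1)] For $\Psi_j^\pm$ with $j=1,2$, the $j$th pair of $\hat{\mathbf c}$ tends to $(1,\pm i\sqrt{n_j})$. Both entries of the other longitudinal pair have order exactly $-2$. The entries for $u_3,u_3',u_3'',q$ have orders exactly $-\frac52,-2,-\frac32,-3$.
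\item[(W2)] For $\Psi_3^\pm$ and $\Psi_4^\pm$, the first four entries are $O(\omega^{-2})$. The last four tend to $(1,\zeta,\zeta^2,\zeta^3)$, with $\zeta=\pm i\nu$ and $\zeta=\mp\nu$ respectively.
\item[(W3)] By parity in $\xi$, one of the two solutions $\Psi_j^+\pm\Psi_j^-$ satisfies the sliding conditions and the other satisfies the hinged conditions.
\end{enumerate}

The nondegenerate bilinear form $\Omega(\mathbf c,\tilde{\mathbf c})=\mathbf n\cdot\tilde{\mathbf d}-\mathbf d\cdot\tilde{\mathbf n}$ is independent of $x$ on pairs of solutions. It therefore pairs $\Psi_j^+$ only with $\Psi_j^-$, and this pairing is nonzero. By (W1) and (W2),
\[
\Omega(\Psi_j^+,\Psi_j^-)=i\theta_j,\qquad\theta_j>0\quad(j\le3).
\]
The conditions \eqref{supp} define a four-dimensional space $S$ of Cauchy data on which $\Omega$ vanishes. Put $\mathbb S=S\otimes\mathbb K$ and $\Theta=\diag(\theta_1,\theta_2,\theta_3)$. In this section we identify a solution with its Cauchy vector at $0$, and we abbreviate $a\cdot\Psi^\pm=\sum_{j\le3}a_j\Psi_j^\pm$.

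\begin{lemma}\label{refl}
For large $\omega$ and $a\in\mathbb C^3$, there is a unique $(b,d)\in\mathbb C^3\times\mathbb C$ such that $a\cdot\Psi^++b\cdot\Psi^-+d\Psi_4^+$ satisfies \eqref{supp}. It is given by $b=Ra$ and $d=ra$, where the entries of $R$ and $r$ are symbols, and
\begin{equation}\label{unit}
\Theta R=R^{\top}\Theta,\qquad R^*\Theta R=\Theta .
\end{equation}
For a mirror support, $R$ is diagonal.
\end{lemma}

\begin{proof}
For two solutions of this form in $S$, the vanishing of $\Omega$ gives
\[
\sum_{j\le3}\theta_j(a_j\tilde b_j-b_j\tilde a_j)=0.
\]
Taking the second to be the conjugate of the first gives $\sum\theta_j|a_j|^2=\sum\theta_j|b_j|^2$. Thus $a=0$ forces $b=0$.

If $\Psi_4^+$ satisfied \eqref{supp} for arbitrarily large $\omega$, it would lie in $\mathbb S$. Applying $\iota^2$ would give $\Psi_4^-\in\mathbb S$, contrary to $\Omega(\Psi_4^+,\Psi_4^-)\ne0$. So $a=0$ also forces $d=0$. The $4\times4$ system for $(b,d)$ is therefore invertible, and the two identities above give \eqref{unit}. The last assertion follows from (W3).
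\end{proof}

\begin{lemma}\label{tip}
For large $\omega$ and $z\in\mathbb C^3$, there is a unique solution of the form
\[
Y(x)=\big(a\cdot\Psi^++b\cdot\Psi^-+d_L\Psi_4^-\big)(x-L)
\]
that satisfies $Y(L)=z$ and the four tip conditions with $f=0$. It is given by $a=Gz$, $b=\bar Gz$, $d_L=gz$, where the entries of $G$, $G^{-1}$ and $g$ are bounded symbols.
\end{lemma}

\begin{proof}
The seven conditions say that
\[
\hat{\mathbf c}(L)=\big(z_1/\omega,\mu_1z_1;\ z_2/\omega,\mu_2z_2;\ z_3/\omega^{1/2},\,*\,,0,-\mu_3z_3\big),
\]
with the starred entry free. By (W1) and (W2), this linear system converges to
\begin{gather*}
a_j+b_j=0,\qquad i\sqrt{n_j}\,(a_j-b_j)=\mu_jz_j\qquad(j=1,2),\\
a_3+b_3+d_L=0,\qquad a_3+b_3-d_L=0,\qquad \nu^3(-ia_3+ib_3+d_L)=-\mu_3z_3 .
\end{gather*}
The limit system is invertible, and it makes each $a_j$ a nonzero multiple of $z_j$. The formula for $b$ follows by conjugation.
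\end{proof}

We put
\[
\ell_2=-\ord R_{21},\qquad \ell_3=-\ord R_{31}.
\]
These numbers measure the conversion of a slow wave into a fast wave and into a bending wave. We also let $\delta$ be the least nonnegative number that bounds the orders of all entries of $R$ and $r$.

\subsection{Supports without conversion}
The next lemma lets us transfer an algebraic identity from one type of wave to the others.

\begin{lemma}\label{galois}
The Galois group of $P$ over $\mathbb C(\Lambda)$ is the symmetric group on its four roots.
\end{lemma}

\begin{proof}
The group contains the transposition $(3\,4)$, induced by $\iota$. A proper subgroup of the symmetric group that contains $(3\,4)$ fixes $1$, fixes $2$, or preserves the partition $\{12\,|\,34\}$. It is therefore enough to show that none of $\eta_1$, $\eta_2$ and $y=\eta_1\eta_2+\eta_3\eta_4$ is rational in $\Lambda$. Since $P$ is monic, any polynomial in the roots that is rational in $\Lambda$ is a polynomial in $\Lambda$. Note that
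\[
P(\eta,0)=\eta^3(\eta+k_1+k_2+k_3).
\]

If $\eta_j$ were a polynomial, with $j\le2$, then $\eta_j=n_j\Lambda-k_j$ by \eqref{roots}. This contradicts $P(-k_j,0)\ne0$.

Suppose that $y$ is a polynomial. It is a root of the resolvent cubic, which reduces to $y^3$ at $\Lambda=0$ because three roots of $P(\cdot,0)$ vanish. So $y(0)=0$. Put $\varpi=n_1n_2\Lambda^2-\beta\Lambda$. By \eqref{roots} and \eqref{P},
\[
\eta_1\eta_2=\varpi+O(1),\qquad \eta_1\eta_2\eta_3\eta_4=-n_3\Lambda\varpi .
\]
Hence $y-\varpi+n_3\Lambda$ is a bounded polynomial that vanishes at $0$, so it is zero. We now know the sum and the product of $\eta_1\eta_2$ and $\eta_3\eta_4$, and we conclude that $\eta_1\eta_2=\varpi$ and $\eta_3\eta_4=-n_3\Lambda$. The coefficients of $\eta^3$ and $\eta$ in \eqref{P} then give
\[
\eta_3+\eta_4=-k_3\,\frac{n_1n_2\Lambda+n_3}{n_1n_2\Lambda+n_3-\beta}.
\]
Since $\beta>0$, this is rational but not a polynomial, a contradiction.
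\end{proof}

\begin{proposition}\label{rigid}
If $R_{31}=0$, the support is a mirror support.
\end{proposition}

\begin{proof}
Let $V_j\subset\mathbb K^8$ be the span of $\Psi_j^\pm$, which is the eigenspace of $\mathbf M^2$ for $-\eta_j$. The corresponding projectors $\Pi_j$ have entries in the splitting field of $P$, and the Galois group permutes them. Since $S$ is constant, Lemma \ref{galois} shows that
\begin{equation}\label{sym}
\dim\Big(\mathbb S\cap\sum_{j\in J}V_j\Big)\quad\text{depends only on the cardinality of }J.
\end{equation}

\noindent\textbf{Step 1: $\mathbb S$ is invariant under $\mathbf M^2$.} The first identity in \eqref{unit} gives $R_{13}=0$. By the second, the first and third columns of $R$ are $\Theta$-orthogonal, so $R_{21}\overline{R_{23}}=0$.

Suppose that $R_{21}=0$. Then $\mathbf v=\Psi_1^++R_{11}\Psi_1^-+r_1\Psi_4^+$ lies in $\mathbb S$. The map $\iota$ preserves $\mathbb S$ and $V_1$, and it permutes the four lines $\mathbb K\Psi_3^\pm$, $\mathbb K\Psi_4^\pm$ cyclically. If $r_1\ne0$, the vectors $\mathbf v,\iota\mathbf v,\iota^2\mathbf v,\iota^3\mathbf v$ are therefore independent. They would span a four-dimensional isotropic subspace of the six-dimensional symplectic space $V_1+V_3+V_4$, which is impossible. Thus $\mathbb S\cap V_1\ne\{0\}$. By \eqref{sym}, $\mathbb S=\bigoplus_j(\mathbb S\cap V_j)$.

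Suppose instead that $R_{23}=0$. Then $\mathbf v=\Psi_3^++R_{33}\Psi_3^-+r_3\Psi_4^+$ lies in $\mathbb S$. It has a nonzero component on one of the four lines and a zero component on another, so $\iota\mathbf v$ is not proportional to $\mathbf v$. By \eqref{sym}, $\dim\mathbb S\cap(V_j+V_l)\ge2$ for all $j\ne l$. Using complementary pairs, we see that $\mathbb S$ is invariant under every $\Pi_j+\Pi_l$. Taking products, it is invariant under every $\Pi_j$. In both cases Step 1 follows.

\medskip
\noindent\textbf{Step 2: identification of $S$.} We have $\mathbf M^2=B_0+\Lambda B_1$, where
\begin{align*}
B_0\mathbf c&=(k_1\gamma,k_1\gamma';\ k_2\gamma,k_2\gamma';\ u_3'',\,q+k_3\gamma,\,k_3\gamma',\,0),\\
B_1\mathbf c&=(-n_1u_1,-n_1u_1';\ -n_2u_2,-n_2u_2';\ 0,0,n_3u_3,n_3u_3'),
\end{align*}
and $\gamma'=u_1'+u_2'+u_3''$. By Step 1, $S$ is invariant under $B_0$ and $B_1$. The three blocks of coordinates are the generalized eigenspaces of $B_1$, so $S=S_1\oplus S_2\oplus S_3$ accordingly. Isotropy forces the dimensions to be $1,1,2$.

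Let $(x,y)$ span $S_1$. Applying $B_0$ shows that $(x,y)\in S_2$ and $(0,x,y,0)\in S_3$. Applying $B_1$ and $B_0$ to the last vector shows that $S_3$ contains $(0,0,0,x)$ and $(y,k_3x,k_3y,0)$, hence also $(y,0,0,0)$. The form $\Omega$ pairs $u_3$ with $q$, so $xy=0$. If $x=0$, then $S$ is the sliding support. If $y=0$, it is the hinged support.
\end{proof}

\subsection{The classical supports}
\begin{proposition}\label{orders}
For a classical support, $\delta=0$. If it is not a mirror support, then $1+\ell_3=\sigma$ and $1+\min\{\ell_2,\ell_3\}=\sigma_0$, in the notation of Theorem \ref{th2}.
\end{proposition}

\begin{proof}
Let $\mathsf B$ select the four entries of $\hat{\mathbf c}(0)$ that the support sets to zero, and let $\mathsf B_b$ select the two bending entries among them. By (W1) and (W2), the matrix $(\mathsf B\Psi_1^-,\mathsf B\Psi_2^-,\mathsf B\Psi_3^-,\mathsf B\Psi_4^+)$ tends to a block diagonal matrix. Its blocks are two nonzero scalars and
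\[
Q=\begin{pmatrix}(-i\nu)^{p_1}&(-\nu)^{p_1}\\(-i\nu)^{p_2}&(-\nu)^{p_2}\end{pmatrix},\qquad p_1\in\{0,3\},\quad p_2\in\{1,2\}.
\]
The matrix $Q$ is invertible, and $Q^{-1}$ has no zero entry. As the vectors $\mathsf B\Psi_j^+$ are bounded, $\delta=0$.

Compare the support with the mirror support that has the same condition on the first face. Let $F=\Psi_1^+\pm\Psi_1^-$ satisfy that mirror support, and write $\mathsf BF=(0,h_2,h)$ with $h\in\mathbb K^2$. An entry of $\mathsf BF$ vanishes if the corresponding condition is shared by the two supports. Otherwise (W3) shows that it is twice the entry of $\Psi_1^+$, whose order is given by (W1).

The solution of Lemma \ref{refl} with $a=(1,0,0)$ is
\[
F+x\Psi_1^-+R_{21}\Psi_2^-+R_{31}\Psi_3^-+r_1\Psi_4^+
\]
for some symbol $x$. Put $y=(R_{31},r_1)^\top$. Since $\mathsf BF\to0$, the unknowns $x,R_{21},y$ tend to zero. The first boundary condition gives $x=O(\omega^{-2})(|R_{21}|+|y|)$. The second then gives
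\begin{equation}\label{R21}
|R_{21}|\asymp\omega^{-2}\ \text{ if }h_2\ne0,\qquad R_{21}=O(\omega^{-2})|y|\ \text{ if }h_2=0 .
\end{equation}
The two bending conditions give
\begin{equation}\label{R31}
Qy+o(|y|)=-h-R_{21}\big(\mathsf B_b\Psi_2^-+O(\omega^{-7/2})\big).
\end{equation}

If $h\ne0$, its entries have different orders and the larger order is at least $-3$. The term containing $R_{21}$ is $O(\omega^{-7/2})$. Since $Q^{-1}$ has no zero entry, $|R_{31}|\asymp|y|\asymp|h|$. Thus $\ell_3$ is the least of the numbers $\frac52,2,\frac32,3$, attached to $u_3,u_3',u_3'',q$, over the bending conditions that are not shared with the mirror support.

If $h=0$ and the support is not a mirror support, then $h_2\ne0$. The same argument applied to \eqref{R31} gives $|R_{31}|\asymp\omega^{-2}|\mathsf B_b\Psi_2^-|$. Hence $\ell_3=4$ for the conditions $q=u_3'=0$, and $\ell_3=\frac72$ for $u_3=u_3''=0$.

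These values give the table. Finally, $h_2\neq0$ exactly in the two middle rows. By \eqref{R21}, $\ell_2=2$ there, and $\ell_2\ge\ell_3+2$ in the other rows.
\end{proof}

\section{Controllability results}\label{s4}

\begin{proposition}\label{upper}
For every support, $\dim\mathcal N<\infty$ and
\begin{enumerate}
\item[(i)] $T(1+\delta)\le2\tau_1$;
\item[(ii)] $T(1+\ell_2+2\delta)\le\tau_1+\tau_2$ if $R_{21}\ne0$;
\item[(iii)] $T(1+\ell_3+2\delta)\le\max\{\tau_1,2\tau_2\}$ if $R_{31}\ne0$.
\end{enumerate}
\end{proposition}

We shall verify the hypothesis of Lemma \ref{suff}. Since the system is real, it is enough to consider real finite sums
\[
Z=\operatorname{Re}\sum_mc_me^{i\omega_mt}\Phi_m,\qquad |W|_s^2\asymp\sum_m|c_m|^2\omega_m^{-2s},
\]
whose frequencies exceed a fixed large number. To a sequence $h=(h_m)$ of polynomial growth in $\omega_m$, attach the signal
\[
h(t)=\operatorname{Re}\sum_mc_mh_me^{i\omega_mt}.
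\]
Fix $T$. We say that $h$ is \emph{observed} on an open set $I$ if, for every compact $I_0\subset I$ and every $N$,
\[
\|h\|_{L^2(I_0)}\le C\big(\|z\|_{L^2(0,T)}+|W|_N\big),
\]
with $C$ independent of $Z$. This property is preserved by sums of sequences and by unions of open sets. The sequence $z=(\Phi_m(L))$ is observed on $(0,T)$. By \eqref{weyl}, rapidly decreasing sequences are observed everywhere. Functions of $\omega$ act on sequences by evaluation at $\omega_m$.

\begin{lemma}\label{local}
Let $h$ be observed on $I$, and let $|p^{(l)}(\omega)|\le C_l\omega^{-l/2}$ for all $l\ge0$. Then $ph$ is observed on $I$, with constants that depend on $p$ only through the $C_l$. Also, $e^{-i\omega\tau}h$ is observed on $I+\tau$.
\end{lemma}

\begin{proof}
The second assertion is a time shift. For the first, cut off $p$ below the frequencies in use and extend it by $p(-\omega)=\overline{p(\omega)}$. The signal of $ph$ is then $p(D_t)h$, where $D_t=-i\partial_t$. Take $\chi\in C_c^\infty(I)$ equal to $1$ near $I_0$. By Plancherel's theorem, $\|p(D_t)(\chi h)\|_{L^2}\le C\|\chi h\|_{L^2}$.

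Away from the origin, the convolution kernel of $p(D_t)$ is smooth and decreases rapidly with all its derivatives. Hence $p(D_t)\big((1-\chi)e^{\pm i\omega_mt}\big)$ is $O(\omega_m^{-N})$ on $I_0$, for every $N$. Summing with \eqref{weyl} completes the proof.
\end{proof}

The lemma applies to bounded symbols. It also applies, uniformly for $0\le x\le L$, to
\begin{equation}\label{phases}
e^{\pm i(\xi_j-\omega\tau_j/L)x}\quad(j\le3)\qquad\text{and}\qquad e^{-\kappa x}.
\end{equation}
For $j=3$, this expresses that high-frequency bending waves cross the beam without delay.

\begin{proof}[Proof of Proposition \ref{upper}]
Expand each eigenfunction at $\omega=\omega_m$:
\begin{equation}\label{expand}
\Phi_m=a\cdot\Psi^++b\cdot\Psi^-+d\,\Psi_4^++d_L\Psi_4^-(\cdot-L).
\end{equation}
The sequences $a,b,d$ are obtained from the Cauchy data at $0$, and $d_L$ from those at $L$, by multiplication by symbols. They have polynomial growth by \eqref{weyl}. Since $\Phi_m$ is real, $b=\bar a$ and $d$ is real.

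Write $\equiv$ for equality up to a rapidly decreasing sequence, and put $D=\diag(e^{i\xi_jL})_{j\le3}$. As $e^{-\kappa L}$ decreases rapidly, the invertible systems of Lemmas \ref{refl} and \ref{tip} give
\begin{gather}
b\equiv Ra,\qquad d\equiv ra,\qquad a\equiv\bar Rb,\qquad d\equiv\bar rb,\label{at0}\\
Da\equiv Gz,\qquad D^{-1}b\equiv\bar Gz,\qquad d_L\equiv gz.\label{atL}
\end{gather}
By \eqref{atL} and Lemma \ref{local}, $d_L$ is observed on $(0,T)$, and
\begin{equation}\label{direct}
a_j\text{ is observed on }(\tau_j,T+\tau_j),\qquad b_j\text{ is observed on }(-\tau_j,T-\tau_j).
\end{equation}

\noindent\textbf{Step 1: observation at the support.} Let $T$ exceed the bound claimed in (i), (ii) or (iii). We find $t_1<T/2$ with $T-t_1>\tau_1$, and $\ell\ge0$, such that
\begin{equation}\label{goal}
\omega^{-\ell}(a,b,d)\text{ is observed on }(t_1,T-t_1).
\end{equation}

In case (i), take $t_1=\tau_1$ and $\ell=\delta$. Then \eqref{goal} follows from \eqref{direct} and \eqref{at0}.

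In case (ii), take $t_1=\tau_2$. The sequences $a_2,b_2,a_3$ are observed on $(\tau_2,T-\tau_2)$, and
\[
a_1\equiv R_{21}^{-1}(b_2-R_{22}a_2-R_{23}a_3).
\]
So $\omega^{-\ell_2-\delta}a$ is observed there, and \eqref{at0} gives \eqref{goal} with $\ell=\ell_2+2\delta$.

In case (iii), take $t_1=0$ and $\ell=\ell_3+2\delta$. Both $a_3$ and $b_3$ are observed on $(0,T)$. We argue as in case (ii), using
\begin{align*}
a_1&\equiv R_{31}^{-1}(b_3-R_{32}a_2-R_{33}a_3)&&\text{on }(\tau_2,T),\\
b_1&\equiv\bar R_{31}^{-1}(a_3-\bar R_{32}b_2-\bar R_{33}b_3)&&\text{on }(0,T-\tau_2).
\end{align*}
By \eqref{at0}, $\omega^{-\ell}(a,b,d)$ is observed on each of these intervals. They cover $(0,T)$ because $T>2\tau_2$.

\medskip
\noindent\textbf{Step 2: recovery of the state.} Since $T-t_1>\tau_1$, the interval in \eqref{goal} overlaps each interval in \eqref{direct}. Thus $\omega^{-\ell}a_j$ is observed near $[T/2,T/2+\tau_j]$, and $\omega^{-\ell}b_j$ is observed near $[T/2-\tau_j,T/2]$.

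The displacements $\Psi_j^\pm(0)$ are $O(\omega)$. By \eqref{expand}, \eqref{phases} and Lemma \ref{local}, the sequence $\omega_m^{-1-\ell}\Phi_m(x)$ is therefore observed near $T/2$, uniformly for $x\in[0,L]$. Integrate in $x$, add the tip terms, and use orthonormality. For a small interval $I_0$ about $T/2$ we obtain
\[
\sum_m\omega_m^{-2-2\ell}\int_{I_0}\big(\operatorname{Re}c_me^{i\omega_mt}\big)^2dt\le C\big(\|z\|_{L^2(0,T)}^2+|W|_{2+\ell}^2\big).
\]
The left side is at least $c|W|_{1+\ell}^2$. If all frequencies exceed a sufficiently large $\omega_*$, the last term is absorbed. Lemma \ref{suff} now applies with $s=1+\ell$.
\end{proof}

\section{Lack of controllability results}\label{s5}

The lower bounds come from concentrated wave packets, in the spirit of Ralston \cite{Rs}. A bending packet crosses the beam a number of times that grows with its frequency. We sum these reflections exactly, at frequencies chosen away from the bending resonances.

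\begin{proposition}\label{lower}
Suppose that \eqref{weak} holds for some $T>0$ and $s\ge0$. Let $0<t_*<\tau_1$. Let $a^0=(a_1^0,a_2^0,0)$ be a vector of bounded symbols, one of which equals $1$, with $a_2^0=0$ unless $t_*<\tau_2$. Put
\[
\mathcal J=\{j\le3:\ t_*+\tau_j\le T\}.
\]
Then $(Ra^0)_j\ne0$ for some $j\in\mathcal J$. If $\delta=0$, then $\ord(Ra^0)_j\ge1-s$ for some $j\in\mathcal J$.
\end{proposition}

\begin{proof}
We construct solutions whose incident waves have amplitudes $a^0$ and hit the support at time $t_*$.

\medskip
\noindent\textbf{Step 1: choice of frequencies.} Put $\Gamma=G\bar G^{-1}$ and
\[
M=\Gamma D^{-1}RD^{-1},\qquad M_0=e^{-2i\xi_3L}R_{33}\,\Gamma\diag(0,0,1),\qquad M_1=M-M_0 .
\]
The matrix $M$ describes one round trip from the tip, and $M_0$ is the part carried both ways by bending waves. By \eqref{unit}, $|R_{33}|\le1$. So the symbol $\vartheta=R_{33}\Gamma_{33}$ has a finite limit $\vartheta_\infty$.

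Let $\lambda\to\infty$ along a sequence on which $\vartheta_\infty e^{-2i\xi_3(\lambda)L}$ is real and nonpositive. On $I_\lambda=[\lambda-\lambda^{1/4},\lambda+\lambda^{1/4}]$, the function $\xi_3$ varies by $O(\lambda^{-1/4})$. Therefore the denominator in
\[
J=(I-M_0)^{-1}=I+\frac{M_0}{1-\vartheta e^{-2i\xi_3L}}
\]
has modulus at least $1/2$ on $I_\lambda$ for large $\lambda$, and $J$ is bounded there.

Fix a nonzero $\psi\in C_c^\infty(-1,1)$. For a function $h$ on $I_\lambda$, put
\[
\mathcal I[h](t)=\lambda^{-1/8}\int e^{i\omega t}h(\omega)\,\psi\Big(\frac{\omega-\lambda}{\lambda^{1/4}}\Big)d\omega .
\]
Then $\|\mathcal I[h]\|_{L^2(\mathbb R)}\le C\sup|h|$. We say that $h$ has \emph{delay} $t_0$ if $h=e^{-i\omega t_0}p$, where $|\partial_\omega^lp|\le C_l\lambda^{N_0-l/2}$ for some $N_0$ and all $l$. We call a quantity \emph{negligible} if it is $O(\lambda^{-N})$ for every $N$.

Integration by parts shows that, if $h$ has delay $t_0$, then $\mathcal I[h]$ and its derivatives are negligible on $|t-t_0|\ge\varepsilon$, for each $\varepsilon>0$. Delays add under multiplication. Symbols and $J$ have delay $0$. The matrix $M_1$ is a finite sum of terms with delay at least $\tau_2$.

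\medskip
\noindent\textbf{Step 2: construction of the solution.} Fix $N$ with $N\tau_2>T$, and put
\[
c^0=e^{-i\omega t_*}Da^0,\qquad c=\sum_{l=0}^N(JM_1)^lc^0 .
\]
The nonzero entries of $c^0$ have delays $t_*-\tau_j<0$. Since $M_0c^0=0$,
\begin{equation}\label{first}
M_1c^0=e^{-i\omega t_*}\Gamma D^{-1}Ra^0,\qquad (I-M)c=c^0-M_1(JM_1)^Nc^0 .
\end{equation}
By the first identity, $c-c^0$ is a finite sum of terms, each of which has delay at least $t_*+\tau_j$ and size $O(\lambda^{N\delta}|(Ra^0)_j|)$ for some $j$. By the second, all delays in $(I-M)c$ lie outside $[0,T]$.

Set $a=D^{-1}c$ and
\[
Y_\omega=a\cdot\Psi^++(Ra)\cdot\Psi^-+(ra)\Psi_4^++(gG^{-1}c)\Psi_4^-(\cdot-L),\qquad \tilde Z=\mathcal I[Y_\omega].
\]
Then $\tilde Z$ solves the interior equations exactly. By Lemma \ref{refl}, $Y_\omega$ satisfies \eqref{supp} up to a term containing $e^{-\kappa L}$. At $x=L$, compare $Y_\omega$ with the solution of Lemma \ref{tip} for the tip displacement $G^{-1}c$. Apart from a term containing $e^{-\kappa L}$, the difference is
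\[
\big(\Gamma^{-1}(M-I)c\big)\cdot\Psi^-(\cdot-L).
\]
Hence, on $[0,T]$, the function $\tilde Z$ satisfies all eight homogeneous boundary conditions and the identity $\tilde Z(L,\cdot)=\mathcal I[G^{-1}c]$, up to errors that are negligible with all their derivatives.

By subtracting fixed smooth functions of $x$ multiplied by these errors, we can make \eqref{supp} and $u_3''(L)=0$ hold exactly. The result belongs to $C^\infty([0,T];D(A))$ and solves the free equation up to a source that is negligible in $H$. By Duhamel's formula, there is a free solution $Z$ such that $Z-\tilde Z$ is negligible in the energy norm on $[0,T]$. Our description of $c$ gives
\begin{equation}\label{small}
\|z\|_{L^2(0,T)}\le C\lambda^{N\delta}\sum_{j\in\mathcal J}\sup_{I_\lambda}|(Ra^0)_j|+\text{negligible}.
\end{equation}

\noindent\textbf{Step 3: size of the initial state.} For $0\le x\le L$, every term of $Y_\omega(x)$ other than $e^{-i\omega t_*}a^0\cdot\Psi^+(x)$ has a delay that is either at least $t_*$ or one of the negative numbers $t_*-\tau_j$. Near $t=0$ we therefore have
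\[
\tilde Z=\sum_{j\le2}\mathcal I\big[e^{-i\omega t_*}a_j^0\Psi_j^+\big],
\]
up to an error that is negligible with all its derivatives. Taking $\xi_j$ as the variable of integration, Plancherel's theorem in $x$ and (W1) give $\|W\|_{X^0}\le C\lambda^2$.

Choose $j$ with $a_j^0=1$. At $t=0$, the $j$th component of the $j$th packet has $L^2(\mathbb R)$ norm comparable to $\lambda$. By integration by parts, it is negligible away from the point $x=Lt_*/\tau_j$, which lies in $(0,L)$. The other packet contributes $O(\lambda^{-1})$ to this component. Thus $|W|_0\ge\|Z(0)\|_H\ge C^{-1}\lambda$. The interpolation inequality $|W|_0^{1+s}\le\|W\|_{X^0}^s|W|_s$ yields
\begin{equation}\label{large}
|W|_s\ge C^{-1}\lambda^{1-s}.
\end{equation}

Finally, $\Pi W$ is negligible. Indeed, for fixed $m$ the function $y=(Z,\Phi_m)_H$ solves $\ddot y+\omega_m^2y=0$, so it is determined by its integrals against two fixed functions in $C_c^\infty(0,T)$. These integrals are negligible, because the time frequencies of $\tilde Z$ lie in $I_\lambda$. Inserting \eqref{small} and \eqref{large} in \eqref{weak} proves both assertions.
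\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
The assertions about $\mathcal N$ follow from Proposition \ref{upper} and Lemma \ref{uc}. The upper bounds follow from Proposition \ref{upper}(i) and (iii), together with Proposition \ref{rigid}.

Suppose that $X^s_\perp$ is null controllable in time $T$, for some $s\le\infty$. By Lemma \ref{nec}, Proposition \ref{lower} applies. Each of the following cases contradicts its first assertion.
\begin{itemize}
\item If $T<\tau_1$, take $T<t_*<\tau_1$ and $a^0=(1,0,0)$. Then $\mathcal J$ is empty.
\item If $T<2\tau_2$, take $t_*=T/2$, so that $\mathcal J=\{3\}$. Choose a nonzero solution of $R_{31}a_1^0+R_{32}a_2^0=0$ in $\mathbb K^2$, and divide it by an entry of highest order. Then $(Ra^0)_3=0$.
\item If $T<2\tau_1$ and the support is a mirror support, take $t_*=T/2$ and $a^0=(1,0,0)$. Then $\mathcal J\subset\{2,3\}$, while $R_{21}=R_{31}=0$.\qedhere
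\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Here $\delta=0$. The upper bounds follow from Propositions \ref{upper} and \ref{orders}, since $\sigma_0=1+\ell_2$ whenever $\sigma_0<\sigma$. The lower bounds in the preceding proof hold for all $s$.

For the remaining lower bounds, let $X^s_\perp$ be null controllable in time $T$, with $s$ finite. Apply the second assertion of Proposition \ref{lower} with $a^0=(1,0,0)$.
\begin{itemize}
\item Any admissible $t_*$ gives $s\ge1$, because $R$ is bounded.
\item If $T<2\tau_1$, take $t_*=T/2$. Then $\mathcal J\subset\{2,3\}$, so $s\ge1+\min\{\ell_2,\ell_3\}$.
\item If $T<\tau_1+\tau_2$, take $\max\{0,T-\tau_2\}<t_*<\tau_1$. Then $\mathcal J\subset\{3\}$, so $s\ge1+\ell_3$.
\end{itemize}
For a non-mirror support, the last two thresholds are $\sigma_0$ and $\sigma$ by Proposition \ref{orders}.
\end{proof}

\begin{remark}\label{rem}
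The control system printed in \cite{B} imposes $w_{xxx}(L)=0$ and, separately, the transverse force balance without its $w_{xxx}$ term. This makes nine boundary conditions for a system of order eight. The conditions in \eqref{sys} are the natural ones for the form \eqref{form}, which is also the form used in \cite[Lemma 4.1]{B}.

Every solution of the printed system solves \eqref{sys} with the sliding support, $\mu_1=\mu_2=1$, $\mu_3=k_3/\alpha$ and rescaled forces. The data in \cite[Theorem 1.2]{B} form a closed subspace of finite codimension in $X^1$. Under \eqref{speeds}, Lemma \ref{nec} and the last case in the proof of Theorem \ref{th1} therefore show that the conclusion of that theorem fails for $T<2\tau_1$. For \eqref{sys} with the sliding support, our results give null controllability of all of $X^1$ in every time $T>2\tau_1$.
\end{remark}

\section{Conclusion}
For the Rao--Nakra beam \eqref{sys} with distinct longitudinal speeds, smooth states need the full round trip of the slow wave for only two supports. For every other support, the shear coupling lowers the minimal time to $\max\{\tau_1,2\tau_2\}$, apart from the finitely many modes in $\mathcal N$. For the classical supports, the regularity that this gain requires is determined exactly.

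We have not decided whether controllability holds at the time $T(s)$ itself. It would also be interesting to let the shear modulus jump inside the beam. Each jump should convert waves as the support does, and one may ask whether suitably placed jumps bring the minimal time below $\tau_1$.

\end{document}
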